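# A RELAXED SIMPLIFIED GAUSS-NEWTON METHOD FOR NONLINEAR ILL-POSED PROBLEMS AND THE CRITICAL NONLINEARITY CONSTANT $\sqrt2$

Claude

*Autonomous unpublished manuscript*

#### Abstract

We consider an ill-posed equation $F(x)=y$ in Hilbert spaces under the condition $F'(v)=R_u^vF'(u)$, $\|I-R_u^v\|\le C_0$. Mahale and Nair (2009) proved order optimality of a Gauss-Newton method which uses only the derivative $F'(x_0)$, assuming $C_0<1/2$ and further smallness conditions. We show that a relaxed and constrained form of their method, followed by one filtering step, is order optimal for every $C_0<\sqrt2$, under all of their source conditions simultaneously. For $C_0=\sqrt2$, no method can guarantee any rate. Given $C_0$ and a ball which contains the solution and on which the condition holds, our error bound is the optimal linear bound at noise level $2L\delta$, or $L\delta$ if the source set is known. Here $L$ is any number greater than $K=\max\{1+C_0,\,2/(2-C_0^2)\}$. In the worst case, no deterministic method using $F'(x_0)$ and $O(\log(1/\delta))$ values of $F$ attains a factor below $K$. For known source sets we also find the best factor for methods with complete knowledge of $F$. It equals $K$ if and only if $C_0\le1$.

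## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces and let $F:D(F)\subset X\to Y$. Our concern is the stable approximation of a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from an initial guess $x_0$ and data $y^\delta$ with a known noise level $\delta>0$, that is,

$$\|y-y^\delta\|\le\delta. \tag{1.2}$$

The iteratively regularized Gauss-Newton method of Bakushinskii [1] linearizes $F$ anew in every step. A posteriori stopping rules for it were analysed by Blaschke, Neubauer and Scherzer [2] and, for general spectral filters $g_\alpha$, by Kaltenbacher [6] and by Jin and Tautenhahn [5].

In [11], Mahale and Nair fixed the derivative at $A:=F'(x_0)$ and studied the iteration

$$x_{k+1}^\delta=x_0-g_{\alpha_k}(A^*A)A^*\big[F(x_k^\delta)-y^\delta-A(x_k^\delta-x_0)\big] \tag{1.3}$$

with a prescribed sequence $(\alpha_k)$. They assumed that

$$F'(v)=R_u^vF'(u),\qquad \|I-R_u^v\|\le C_0 \tag{1.4}$$

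for all $u,v$ in a ball around $x_0$, and that

$$x^\dagger-x_0=\varphi(A^*A)^{1/2}w,\qquad \|w\|\le\rho, \tag{1.5}$$

where $\psi(t):=t\varphi^{-1}(t)$ is convex. For a stopping rule of discrepancy type, their main result [11, Theorem 3.6] reads

$$\|x_{k_\delta}^\delta-x^\dagger\|\le\eta\,\mathcal E(\sqrt\kappa\,\delta),\qquad \mathcal E(s):=\rho\sqrt{\psi^{-1}(s^2/\rho^2)}, \tag{1.6}$$

with constants $\eta>4$ and $\kappa\ge1$. The quantity $\mathcal E(\delta)$ is the classical optimal error bound for linear equations (see [14]). The theorem requires $C_0<1/2$, a second bound on $C_0$ depending on $\varphi$ and $(\alpha_k)$, a smallness condition on $\rho$, and a filter of sufficient qualification.

Jin [4] studied such iterations under the name of frozen Gauss-Newton methods. He proposed another a posteriori stopping rule and proved convergence and order optimality. His analysis was taken up by George and Jidesh [3]. Frozen methods have also been treated under conditions of the type $F'(x)=F'(x_0)R_x$ (see [7]), which are of a different nature and are not considered here.

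To our knowledge, the literature leaves two questions open. For which $C_0$ can an estimate of the form (1.6) be achieved? And how much accuracy is lost by using no derivative other than $F'(x_0)$?

**1.1. The modified method and its stopping rule.** Let $D$ be a closed, bounded, convex set containing $x_0$ and $x^\dagger$. Let $\omega>0$ and $q\in(0,1)$ be as in Assumption 2.3 below; Lemma 3.1 computes them from $C_0$. Put $\Lambda:=\omega/(1-q)$ and fix any $\tau>1$. Starting from $x_0^\delta:=x_0$, we take

$$x_{k+1}^\delta\in\operatorname*{argmin}_{x\in D}\big\|A(x-x_k^\delta)+\omega\,(F(x_k^\delta)-y^\delta)\big\|. \tag{1.7}$$

If $D$ is a ball centred at $x_0$, this is (1.3) with the Tikhonov filter, with the residual multiplied by $\omega$, and with $\alpha_k\ge0$ the Lagrange multiplier of the constraint. We stop at the first index $k=k_\delta\ge0$ for which

$$d_k:=\min_{0\le j\le k}q^{k-j}\|F(x_j^\delta)-y^\delta\|\le(\tau-1)\delta. \tag{1.8}$$

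The last iterate is then filtered. Let $T:=A^*A$ and $r_\alpha(\lambda):=\max\{1-\lambda/\alpha,0\}$ for $\alpha\in(0,\infty]$, where $1/\infty:=0$. We define

$$\hat x(\alpha):=x_0+(I-r_\alpha(T))z,\qquad z:=x_{k_\delta}^\delta-x_0. \tag{1.9}$$

With $\varepsilon:=\tau\Lambda\delta$, the a posteriori parameter $\hat\alpha$ is given by

$$\hat\alpha=\infty\ \text{ if }\|Az\|\le\varepsilon,\qquad \langle Tr_{\hat\alpha}(T)z,z\rangle=\varepsilon^2\ \text{ otherwise}. \tag{1.10}$$

Neither $\varphi$ nor $\rho$ enters (1.7)–(1.10).

For $0<C_0<\sqrt2$, our answers are expressed by the constants

$$K:=\max\Big\{1+C_0,\ \frac{2}{2-C_0^2}\Big\},\qquad K_*:=1+\max\Big\{C_0,\ \frac{C_0}{\sqrt{2-C_0^2}}\Big\}. \tag{1.11}$$

We have $K=K_*=1+C_0$ for $C_0\le1$, and $K>K_*$ for $C_0>1$.

Suppose that (1.4) holds with $C_0<\sqrt2$ on a ball containing $D$, and let $L>K$. Theorem 3.5 shows that, for suitable $\omega,q,\tau$, every source condition (1.5) yields

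$$\|\hat x(\hat\alpha)-x^\dagger\|\le\mathcal E(2L\delta).$$

If $\varphi$ and $\rho$ are known, an a priori choice of $\alpha$ gives $\mathcal E(L\delta)$. In Section 3.3 we show that no rate can be guaranteed for $C_0=\sqrt2$. We also show that, for known source sets and in the worst case, $K_*$ is the best factor for arbitrary methods, while $K$ is the best factor for deterministic methods which use $A$ and $O(\log(1/\delta))$ values of $F$.

Several ingredients come from earlier work. Constrained steps like (1.7), with updated derivatives, $\omega=1$ and a tangential cone constant below $1/3$, were studied in [9] and, with an a posteriori radius, in [8]. Obtaining a contraction by relaxation is Zarantonello's idea [16]. A splitting into a well-posed nonlinear and an ill-posed linear problem, in the opposite order, is used in [7]. The filter in (1.9) is the regularized singular value decomposition, whose optimality with an a priori parameter is known [14]. Rule (1.10) is a damped Morozov principle (cf. [10], and [12] for the ordinary principle under (1.5)). The linear estimates serve only as tools here. Our contribution is the treatment of the nonlinearity.

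## 2. Basic assumptions

We begin with the source condition, which is needed only for rates.

**Assumption 2.1.** The function $\varphi:[0,M]\to[0,\infty)$, where $M\ge\|A\|^2$, is continuous and strictly increasing with $\varphi(0)=0$, and $\psi(t)=t\varphi^{-1}(t)$ is convex. For some $\rho>0$, the solution $x^\dagger$ belongs to

$$\mathcal M:=\{x_0+\varphi(T)^{1/2}w:\ \|w\|\le\rho\}.$$

We extend $\psi^{-1}$ by the constant $\varphi(M)$ to the right of $M\varphi(M)$. It is then concave and nondecreasing on $[0,\infty)$ and vanishes at $0$. Hence $\mathcal E$ is nondecreasing, and

$$\mathcal E(cs)\le c\,\mathcal E(s)\quad(c\ge1),\qquad \mathcal E\big(\rho\sqrt{\lambda\varphi(\lambda)}\big)=\rho\sqrt{\varphi(\lambda)}\quad(0\le\lambda\le M). \tag{2.1}$$

For $\varphi(\lambda)=\lambda^\nu$ with $\nu>0$, we have $\mathcal E(s)=\rho^{1/(1+\nu)}s^{\nu/(1+\nu)}$.

The second assumption is the nonlinearity condition of [11].

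**Assumption 2.2.** The operator $F$ is Fréchet differentiable on an open ball $B_r(x_0)\subset D(F)$ containing $x^\dagger$, we have $A=F'(x_0)$, and there is $C_0>0$ such that

$$\|(F'(v)-F'(u))h\|\le C_0\|F'(u)h\|,\qquad u,v\in B_r(x_0),\ h\in X. \tag{2.2}$$

Clearly (1.4) implies (2.2). Conversely, under (2.2) the map $F'(u)h\mapsto(F'(v)-F'(u))h$ is well defined and has norm at most $C_0$. Extending it by continuity, and by zero on the orthogonal complement of its domain, gives $R_u^v-I$.

The error analysis of the method uses only the following condition, in which $A$ may be any bounded linear operator and $F$ need not be differentiable.

**Assumption 2.3.** The set $D\subset D(F)$ is closed, bounded and convex and contains $x_0$ and $x^\dagger$. There are $\omega>0$ and $q\in(0,1)$ such that

$$\|A(x-x^\dagger)-\omega(F(x)-y)\|\le q\|A(x-x^\dagger)\|,\qquad x\in D. \tag{2.3}$$

As an example, let $Y$ be an $L^2$ space and $F(x)=f\circ(Ax)$, where $f(0)=0$ and the difference quotients of $f$ lie in $[m_1,m_2]$ with $0<m_1<m_2$. Then (2.3) holds with $\omega=2/(m_1+m_2)$ and $q=(m_2-m_1)/(m_2+m_1)$, however large $m_2/m_1$ is.

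## 3. Error analysis

**3.1. Background results.** We write $u^\dagger:=x^\dagger-x_0$ and

$$\Omega(u,s):=\inf_{0<\beta\le\infty}\big(\langle r_\beta(T)u,u\rangle+s^2/\beta\big)^{1/2},\qquad u\in X,\ s>0.$$

The first lemma exploits the fact that (2.2) holds for both orders of $u$ and $v$.

**Lemma 3.1.** *Let Assumption 2.2 hold with $C_0<\sqrt2$. Let $\omega\in(0,1]$ satisfy $1-C_0^2\le\omega<2-C_0^2$, and put*

$$q:=\sqrt{1-(2-C_0^2)\omega+\omega^2}.$$

*Then $0<q<1$ and*

$$\|A(v-u)-\omega(F(v)-F(u))\|\le q\|A(v-u)\|,\qquad u,v\in B_r(x_0). \tag{3.1}$$

*If $C_0<1$, the choice $\omega=1-C_0^2$ gives $q=C_0$ and $\Lambda=K$. If $C_0\ge1$, then $\Lambda\to K$ as $\omega\to0$.*

*Proof.* We have $q^2=(1-\omega)^2+C_0^2\omega>0$ and $1-q^2=\omega(2-C_0^2-\omega)>0$.

For $x\in B_r(x_0)$ and $h\in X$, put $a=Ah$, $b=F'(x)h$ and $\mu=\min\{\|a\|,\|b\|\}$. By (2.2), $\|a-b\|\le C_0\mu$. Since $\omega\le1$ and $C_0^2-1+\omega\ge0$, we get

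$$
\begin{aligned}
\|a-\omega b\|^2&=(1-\omega)\|a\|^2-\omega(1-\omega)\|b\|^2+\omega\|a-b\|^2\\
&\le(1-\omega)\|a\|^2+\omega(C_0^2-1+\omega)\mu^2\le q^2\|a\|^2.
\end{aligned}
$$

The mean value inequality for $t\mapsto tAh-\omega F(u+th)$, with $h=v-u$, now gives (3.1).

For $C_0<1$ and $\omega=1-C_0^2$, substitution gives $q=C_0$ and $\Lambda=1+C_0$. For $C_0\ge1$, all small $\omega>0$ are admissible, and $\Lambda=(1+q)/(2-C_0^2-\omega)\to2/(2-C_0^2)$. $\square$

The next proposition shows that the iteration produces data for a linear equation, with noise level $\tau\Lambda\delta$.

**Proposition 3.2.** *Let (1.2) and Assumption 2.3 hold. Then the iterates (1.7) exist, $k_\delta=O(\log(1/\delta))$ as $\delta\to0$, and*

$$\|A(x_{k_\delta}^\delta-x^\dagger)\|\le\tau\Lambda\delta. \tag{3.2}$$

*Proof.* The set $A(D)$ is convex and weakly compact, hence closed. Let $\Pi$ be the metric projection onto it. The minimizers in (1.7) are the elements of $D$ with

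$$Ax_{k+1}^\delta=\Pi\big(Ax_k^\delta-\omega(F(x_k^\delta)-y^\delta)\big),$$

so they exist. Put $a_k=\|A(x_k^\delta-x^\dagger)\|$. As $\Pi$ is nonexpansive and fixes $Ax^\dagger$, (2.3) and (1.2) give $a_{k+1}\le qa_k+\omega\delta$, that is,

$$a_{k+1}-\Lambda\delta\le q(a_k-\Lambda\delta).$$

From (2.3) we also have $a_j\le\Lambda\|F(x_j^\delta)-y\|$, so that $a_j-\Lambda\delta\le\Lambda\|F(x_j^\delta)-y^\delta\|$. Together these yield $a_k\le\Lambda(\delta+d_k)$, and (3.2) follows from (1.8). Finally, $d_k\le q^k\|F(x_0)-y^\delta\|$, so $k_\delta$ is finite and has the stated order. $\square$

The following two lemmas concern the filtering step.

**Lemma 3.3.** *Let $u,z\in X$ and $\varepsilon>0$ satisfy $\|A(z-u)\|\le\varepsilon$. Put $V(\alpha)=\langle Tr_\alpha(T)z,z\rangle$ and $e_\alpha=(I-r_\alpha(T))z-u$. Then*

$$\|e_\alpha\|^2\le\langle r_\alpha(T)u,u\rangle+\frac{\varepsilon^2-V(\alpha)}{\alpha},\qquad 0<\alpha\le\infty. \tag{3.3}$$

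*Moreover, (1.10) has a solution, and every solution satisfies $\|e_{\hat\alpha}\|\le\Omega(u,2\varepsilon)$.*

*Proof.* Let $p_\alpha(\lambda)=1-r_\alpha(\lambda)=\min\{1,\lambda/\alpha\}$. For a self-adjoint operator $P$ with $0\le P\le I$ and $f,g\in X$, expansion shows that

$$\|Pf+(I-P)g\|^2=\langle Pf,f\rangle+\langle(I-P)g,g\rangle-\langle P(I-P)(f-g),f-g\rangle. \tag{3.4}$$

Take $P=p_\alpha(T)$, $f=z-u$ and $g=-u$. Since $p_\alpha\le\lambda/\alpha$ and $p_\alpha r_\alpha=\lambda r_\alpha/\alpha$, we obtain (3.3).

The function $V$ is continuous, with limits $0$ at $0$ and $\|Az\|^2$ at $\infty$. Hence $\hat\alpha$ exists, and $V(\hat\alpha)\le\varepsilon^2$, with equality if $\hat\alpha<\infty$. For $\beta\ge\hat\alpha$, (3.3) therefore gives

$$\|e_{\hat\alpha}\|^2\le\langle r_{\hat\alpha}(T)u,u\rangle\le\langle r_\beta(T)u,u\rangle.$$

For $\beta<\hat\alpha$, put $h=1-p_{\hat\alpha}/p_\beta$ for $\lambda>0$, and $h(0)=0$. Then $0\le h\le r_{\hat\alpha}\le1$, so $\|Ah(T)z\|^2\le V(\hat\alpha)\le\varepsilon^2$. Moreover,

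$$e_{\hat\alpha}=p_\beta(T)\big(z-u-h(T)z\big)-r_\beta(T)u.$$

Using (3.4) with $P=p_\beta(T)$, we get

$$\|e_{\hat\alpha}\|^2\le\langle r_\beta(T)u,u\rangle+\frac1\beta\|A(z-u)-Ah(T)z\|^2\le\langle r_\beta(T)u,u\rangle+\frac{4\varepsilon^2}{\beta}.$$

Taking the infimum over all $\beta$ completes the proof. $\square$

**Lemma 3.4.** *Let Assumption 2.1 hold and let $s>0$. There is $\beta\in(0,\infty]$, depending only on $\varphi$, $\rho$ and $s$, such that*

$$\langle r_\beta(T)u^\dagger,u^\dagger\rangle+s^2/\beta\le\mathcal E(s)^2.$$

*Proof.* The concave nondecreasing function $\psi^{-1}$ has a supporting line $t\mapsto a+t/\beta$ at $t=s^2/\rho^2$, with $a\ge0$ and $\beta\in(0,\infty]$. Thus

$$\varphi(\lambda)=\psi^{-1}(\lambda\varphi(\lambda))\le a+\lambda\varphi(\lambda)/\beta,$$

which gives $\varphi r_\beta\le a$ on $[0,M]$. The left-hand side of the assertion is therefore at most $\rho^2a+s^2/\beta=\mathcal E(s)^2$. $\square$

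**3.2. Main theorem.** We can now estimate the error of the method (1.7)–(1.10).

**Theorem 3.5.** *Let (1.2) and Assumption 2.3 hold, let $\tau>1$, and put $L=\tau\Lambda$. Then the method is well defined, it uses $O(\log(1/\delta))$ values of $F$, and the following statements hold.*

*(i) We have $\|\hat x(\hat\alpha)-x^\dagger\|\le\Omega(u^\dagger,2L\delta)$. In particular, $\hat x(\hat\alpha)\to x^\dagger$ as $\delta\to0$ if $u^\dagger\perp N(A)$.*

*(ii) For all $\varphi$ and $\rho$ for which Assumption 2.1 holds,*

$$\|\hat x(\hat\alpha)-x^\dagger\|\le\mathcal E(2L\delta)=\rho\sqrt{\psi^{-1}\big(4L^2\delta^2/\rho^2\big)}.$$

*(iii) Under Assumption 2.1 there is $\alpha$, depending only on $\varphi$, $\rho$ and $L\delta$, with $\|\hat x(\alpha)-x^\dagger\|\le\mathcal E(L\delta)$.*

*In particular, let Assumption 2.2 hold with $C_0<\sqrt2$, and let $D\subset B_r(x_0)$ be closed and convex with $x_0,x^\dagger\in D$. Then for every $L>K$ there are $\omega,q,\tau$, depending only on $C_0$ and $L$, for which all these conclusions hold.*

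*Proof.* Proposition 3.2 bounds the number of evaluations and shows that $z=x_{k_\delta}^\delta-x_0$ satisfies $\|A(z-u^\dagger)\|\le L\delta=\varepsilon$. Lemma 3.3 gives the estimate in (i). If $u^\dagger\perp N(A)$, then $\langle r_\beta(T)u^\dagger,u^\dagger\rangle\to0$ as $\beta\to0$, by dominated convergence. Taking $\beta=\delta$ in the definition of $\Omega$ proves convergence.

Part (ii) follows from (i) and Lemma 3.4 with $s=2L\delta$. For (iii), let $\alpha$ be the number $\beta$ of Lemma 3.4 for $s=L\delta$, and use (3.3) with $V(\alpha)\ge0$.

For the last statement, Lemma 3.1 provides $\omega$ and $q$ such that (2.3) holds and $\Lambda<L$. We then take $\tau=L/\Lambda$. $\square$

**Remark 3.6.** (a) In [11] it is assumed that $C_0<1/2$ and $r\ge2\|u^\dagger\|$. In this situation we may take for $D$ the closed ball of radius $r/2$ around $x_0$, with $\omega=3/4$, $q=1/2$ and $\tau=4/3$. This single choice gives the bound $\mathcal E(4\delta)\le4\mathcal E(\delta)$, which is smaller than (1.6). Assumptions 2.3 and 2.4 and condition (3.25) of [11] are not needed.

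(b) Convexity of $\psi$ affects only the constant. Without it, $\langle r_\beta(T)u^\dagger,u^\dagger\rangle\le\rho^2\varphi(\beta)$ still holds for $\beta\le M$. Choosing $\beta\varphi(\beta)=s^2/\rho^2$, or $\beta=\infty$ if this equation has no solution, gives $\Omega(u^\dagger,s)\le\sqrt2\,\mathcal E(s)$.

(c) Knowledge of $D$ also affects only the constant. Let Assumption 2.2 hold with $C_0<\sqrt2$ and an unknown $r\ge2\|u^\dagger\|$. By (3.1) and (2.2),

$$\Lambda^{-1}\|A(x-x^\dagger)\|\le\|F(x)-y\|\le(1+C_0)\|A(x-x^\dagger)\|,\qquad x\in B_r(x_0).$$

Put $\tau_1=1+(1+C_0)\tau\Lambda$. If $\|F(x_0)-y^\delta\|\le\tau_1\delta$, let $\bar x=x_0$. Otherwise

$$R_0:=\frac{\|F(x_0)-y^\delta\|-\delta}{(1+C_0)\|A\|}\in(0,\|u^\dagger\|].$$

In that case, run (1.7)–(1.8) on the closed balls around $x_0$ of radii $R_0,2R_0,4R_0,\dots$ until the last iterate $\bar x$ satisfies $\|F(\bar x)-y^\delta\|\le\tau_1\delta$. Each run is finite, since $d_k\le q^kd_0$. By (3.2), the test is passed at the latest for the first radius which is at least $\|u^\dagger\|$, and this radius is less than $2\|u^\dagger\|\le r$.

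In both cases $\|A(\bar x-x^\dagger)\|\le\Lambda(1+\tau_1)\delta$. Filtering $z=\bar x-x_0$ with this bound as $\varepsilon$ gives (i)–(iii) with $L=\Lambda(1+\tau_1)$.

**3.3. Sharpness of the threshold and of the constants.** We first determine what can be achieved when $F$ is completely known. We use Kirszbraun's theorem in the following form (see [15]): a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

**Proposition 3.7.** *Let Assumption 2.2 hold with $C_0<\sqrt2$. Then*

$$\|A(v-u)\|\le K_*\|F(v)-F(u)\|,\qquad u,v\in B_r(x_0). \tag{3.5}$$

*If $D\subset B_r(x_0)$ is closed and convex and contains $x^\dagger$, there is a method, depending on all values of $F$ on $D$, for which (i)–(iii) of Theorem 3.5 hold with $L=K_*$.*

*Proof.* Put $h=v-u$, $a=Ah$ and $b(t)=F'(u+th)h$. The function $b$ is a bounded derivative, so

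$$c:=\int_0^1b(t)\,dt=F(v)-F(u).$$

Let $Q=\int_0^1\|b(t)\|^2dt$. By (2.2),

$$0\le Q-\|c\|^2=\frac12\int_0^1\!\!\int_0^1\|b(s)-b(t)\|^2\,ds\,dt\le\frac{C_0^2}{2}Q.$$

Hence $\|c\|^2\le Q\le2\|c\|^2/(2-C_0^2)$. Again by (2.2),

$$\|a-c\|^2+Q-\|c\|^2=\int_0^1\|a-b(t)\|^2dt\le C_0^2Q.$$

Using the lower bound for $Q$ if $C_0\le1$, and the upper bound otherwise, we get

$$\|a-c\|^2\le\|c\|^2+(C_0^2-1)Q\le(K_*-1)^2\|c\|^2.$$

This proves (3.5).

Thus $F(x)\mapsto Ax$ is a well-defined $K_*$-Lipschitz map on $F(D)$. Let $\Phi:Y\to Y$ be a $K_*$-Lipschitz extension. Choose $\bar x\in D$ with $A\bar x=\Pi\Phi(y^\delta)$, where $\Pi$ is the projection onto $A(D)$. Then $\|A(\bar x-x^\dagger)\|\le K_*\delta$. It remains to apply Lemmas 3.3 and 3.4 with $z=\bar x-x_0$ and $\varepsilon=K_*\delta$. $\square$

For the lower bounds we fix the following setting. Let $X=\ell^2$, with unit vectors $\mathbf e_j$, and let $x_0=0$. Let $H=L^2(\mathbb R)$, $Y=\ell^2(\mathbb N;H)$ and $\chi=\mathbf 1_{[0,1]}$. For any nonincreasing null sequence of positive numbers $\sigma_j$, let

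$$Ax=(\sigma_jx_j\chi)_{j\ge1},$$

so that $T\mathbf e_j=\sigma_j^2\mathbf e_j$. Fix $\varphi$ and $\rho$ as in Assumption 2.1, and put

$$t_j=\rho\sqrt{\varphi(\sigma_j^2)},\qquad s_j=\sigma_jt_j.$$

Then $\pm t_j\mathbf e_j\in\mathcal M$ and $\mathcal E(s_j)=t_j$.

Let $\mathcal F(C_0)$ be the class of injective $C^1$ maps $F:X\to Y$ with $F(0)=0$ and $F'(0)=A$ which satisfy (2.2) on all of $X$. For $C_0<\sqrt2$, the preceding upper bounds apply to this class, with $D$ a closed ball containing $\mathcal M$.

**Lemma 3.8.** *Let $0<C_0\le\sqrt2$. Put $m=1/K_*$ if $C_0<\sqrt2$, and $m=0$ if $C_0=\sqrt2$. For any positive numbers $\ell_j$ there is $F\in\mathcal F(C_0)$ of the form $F(x)=(F_j(x_j))_j$ with*

$$\|F_j(t)\|\le\sigma_j\big(m|t|+\sqrt{\ell_j|t|}\big),\qquad t\in\mathbb R. \tag{3.6}$$

*Proof.* Let $n(t)\in H$ be the indicator function of $[|t|,|t|+1]$ if $C_0>1$, and of $[|t|,|t|+1]\cap[0,1]$ if $C_0\le1$. Then $n$ is continuous and $n(0)=\chi$. Define

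$$\Gamma(t)=mt\chi+(1-m)\int_0^tn(s)\,ds.$$

We have $\Gamma'(0)=\chi$ and $\|\Gamma'(t)\|\le1$. The element $\int_0^tn(s)\,ds$ has $L^\infty$ norm at most $1$ and $L^1$ norm at most $|t|$. Hence $\|\Gamma(t)\|\le m|t|+\sqrt{|t|}$. The integral of $\Gamma(t)$ over $\mathbb R$ is strictly increasing in $t$, so $\Gamma$ is injective.

We claim that

$$\|\Gamma'(s)-\Gamma'(t)\|\le C_0\|\Gamma'(t)\|,\qquad s,t\in\mathbb R. \tag{3.7}$$

All the functions $n(t)$ are nonnegative. If $C_0\le1$, the left-hand side is at most $1-m=C_0m$, while $\|\Gamma'(t)\|\ge m$. If $C_0>1$, the definition of $m$ gives $(2-C_0^2)(1-m)^2=C_0^2m^2$, and therefore

$$\|\Gamma'(s)-\Gamma'(t)\|^2\le2(1-m)^2=C_0^2\big(m^2+(1-m)^2\big)\le C_0^2\|\Gamma'(t)\|^2.$$

Now put $F_j(t)=\sigma_j\ell_j\Gamma(t/\ell_j)$. Then (3.6) holds, and $\|F_j(t)\|\le\sigma_j|t|$, so $F$ maps $X$ injectively into $Y$. Its truncations to finitely many components are $C^1$ and converge pointwise. Their derivatives converge uniformly in operator norm, because $\sigma_j\to0$. Thus $F$ is $C^1$, with

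$$F'(x)h=\big(\sigma_jh_j\Gamma'(x_j/\ell_j)\big)_j.$$

In particular $F'(0)=A$, and (2.2) follows from (3.7). $\square$

In the next theorem, a *method* is any family of maps $S_\delta:Y\to X$, which may depend on $F$, $\varphi$ and $\rho$. We write

$$\operatorname{err}(x,\delta)=\sup_{\|y^\delta-F(x)\|\le\delta}\|S_\delta(y^\delta)-x\|,\qquad \operatorname{err}(\mathcal M,\delta)=\sup_{x\in\mathcal M}\operatorname{err}(x,\delta).$$

**Theorem 3.9.** *In the setting above, the following statements hold.*

*(a) Let $0<C_0<\sqrt2$. There is $F\in\mathcal F(C_0)$ such that every method satisfies*

$$\limsup_{\delta\to0}\frac{\operatorname{err}(\mathcal M,\delta)}{\mathcal E(K_*\delta)}\ge1.$$

*For methods with $\operatorname{err}(x_0,\delta)=o(\mathcal E(\delta))$, the same holds with $2K_*$ in place of $K_*$.*

*(b) Let $f$ be a positive function with $f(\delta)\to0$ as $\delta\to0$. There is $F\in\mathcal F(\sqrt2)$ such that, for every method, some $x^\dagger\in\mathcal M$ satisfies*

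$$\limsup_{\delta\to0}\frac{\operatorname{err}(x^\dagger,\delta)}{f(\delta)}=\infty.$$

*Proof.* (a) Apply Lemma 3.8 with $\ell_j=t_j/j^2$, and put $\delta_j=(m+1/j)s_j$. Then $\delta_j\to0$ and $\|F(\pm t_j\mathbf e_j)\|\le\delta_j$. By (2.1),

$$\mathcal E(K_*\delta_j)\le(1+K_*/j)\,t_j. \tag{3.8}$$

The datum $0$ is admissible at level $\delta_j$ for both $t_j\mathbf e_j$ and $-t_j\mathbf e_j$. Hence $\operatorname{err}(\mathcal M,\delta_j)\ge t_j$, which proves the first assertion.

The datum $F(t_j\mathbf e_j)/2$ is admissible at level $\delta_j/2$ for both $0$ and $t_j\mathbf e_j$. Hence

$$\operatorname{err}(\mathcal M,\delta_j/2)\ge t_j-\operatorname{err}(0,\delta_j/2).$$

Under the additional hypothesis the last term is $o(t_j)$, by (3.8) and the monotonicity of $\mathcal E$. Dividing by $\mathcal E(K_*\delta_j)$ gives the second assertion.

(b) Put $a_j=2^{-j}t_j$, and choose $\delta_j\downarrow0$ with $f(\delta_j)\le a_j/j$. Apply Lemma 3.8 with $\ell_j=2^{-j}\delta_j^2/(\sigma_j^2a_j)$, so that $\|F_j(\pm a_j)\|^2\le2^{-j}\delta_j^2$.

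Given a method, we define the coordinates of $x^\dagger$ successively. Let

$$y_j=F(x_1^\dagger,\dots,x_{j-1}^\dagger,0,0,\dots),$$

and choose $x_j^\dagger\in\{a_j,-a_j\}$ at distance at least $a_j$ from the $j$th coordinate of $S_{\delta_j}(y_j)$. Then $x^\dagger\in\mathcal M$ and

$$\|F(x^\dagger)-y_j\|^2\le\sum_{i\ge j}2^{-i}\delta_i^2\le\delta_j^2.$$

Consequently $\operatorname{err}(x^\dagger,\delta_j)\ge a_j\ge jf(\delta_j)$ for all $j$. $\square$

The additional hypothesis in (a) is a weak form of adaptivity. Our a posteriori method satisfies it, since $\Omega(0,s)=0$. For $\varphi(\lambda)=\lambda^\nu$, so does every method which is also order optimal for some exponent larger than $\nu$.

It remains to account for the gap between $K_*$ and $K$. By a *frozen method with $N$ evaluations* we mean a deterministic procedure which is given $A,C_0,\varphi,\rho,\delta$ and $y^\delta$, asks for the values of $F$ at no more than $N$ successively chosen points, and returns an element of $X$. The proof below uses the resisting oracle technique of Nemirovsky and Yudin [13].

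**Theorem 3.10.** *In the setting above, let $1<C_0<\sqrt2$, $1<L<K$, $0\le N<j$ and $\delta=s_j/L$. For every frozen method with $N$ evaluations there are $F\in\mathcal F(C_0)$, $x^\dagger\in\mathcal M$ and $y^\delta$ with $\|y^\delta-F(x^\dagger)\|\le\delta$ for which the error is at least*

$$\frac{\sigma_j}{\sigma_{j-N}}\,\mathcal E(L\delta).$$

*Proof.* Define $\theta\in(0,\pi/2)$ by $\cos\theta=1/L$. Then

$$c:=2\sin(\theta/2)=\sqrt{2-2/L}<\sqrt{2-2/K}=C_0.$$

Fix $\zeta\in(0,1)$ with $c+2\zeta\le C_0(1-\zeta)$. Choose a smooth function $\vartheta:[0,\infty)\to[0,\theta]$ which vanishes near $0$, equals $\theta$ on $[s_j,\infty)$, and satisfies $|s\vartheta'(s)|\le\zeta$. A smooth step in the variable $\log s$, with slope at most $\zeta$, will do.

Let $Z$ be the closure of the range of $A$. Its complement $Z^\perp$ is infinite dimensional. For a linear isometry $U:Z\to Z^\perp$, the operators $J_t=(\cos t)I+(\sin t)U$ are isometries from $Z$ to $Y$, and $\|J_s-J_t\|\le c$ for $s,t\in[0,\theta]$. Put

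$$F_U(x)=J_{\vartheta(\|Ax\|)}Ax.$$

This map is $C^1$ and agrees with $A$ near $0$. By the chain rule,

$$\|F_U'(x)h-J_{\vartheta(\|Ax\|)}Ah\|\le|\vartheta'(\|Ax\|)|\,\|Ax\|\,\|Ah\|\le\zeta\|Ah\|.$$

Hence, for all $u,v,h\in X$,

$$\|(F_U'(v)-F_U'(u))h\|\le(c+2\zeta)\|Ah\|\le C_0(1-\zeta)\|Ah\|\le C_0\|F_U'(u)h\|.$$

Injectivity follows from (3.5), so $F_U\in\mathcal F(C_0)$.

Fix a unit vector $g\in Z^\perp$ and an isometry $U_0:Z\to Z^\perp$ whose range is orthogonal to $g$. Run the method on $y^\delta=s_j(\sin\theta)g$, answering its questions with $F_{U_0}$. Let $\xi_i$ be the at most $N$ points at which it asks, and let $\tilde x$ be its output.

The span of $\mathbf e_{j-N},\dots,\mathbf e_j$ has dimension $N+1$. It therefore contains an element $v$ with $\|Av\|=s_j$ and $Av\perp A\xi_i$ for all $i$. We have

$$\sum_i\frac{v_i^2}{\varphi(\sigma_i^2)}\le\frac{\|Av\|^2}{\sigma_j^2\varphi(\sigma_j^2)}=\rho^2,\qquad \|v\|\ge\frac{s_j}{\sigma_{j-N}}=\frac{\sigma_j}{\sigma_{j-N}}\mathcal E(L\delta).$$

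In particular $\pm v\in\mathcal M$.

Define isometries $U_\pm$ by $U_\pm=U_0$ on $Z\cap\{Av\}^\perp$ and $U_\pm Av=\pm s_jg$. Then $F_{U_\pm}(\xi_i)=F_{U_0}(\xi_i)$ for all $i$, so the method returns $\tilde x$ for both operators. Moreover,

$$F_{U_\pm}(\pm v)-y^\delta=\pm(\cos\theta)Av$$

has norm $\delta$. Thus both pairs $(F_{U_\pm},\pm v)$ are admissible, and for one of them the error is at least $\|v\|$. $\square$

**Remark 3.11.** Take $\sigma_j=j^{-a}$ with $a>0$, and $\varphi(\lambda)=\lambda^\nu$. Then $s_j=\rho j^{-a(1+\nu)}$. Suppose that a frozen method uses $N(\delta)=o(\delta^{-1/(a(1+\nu))})$ evaluations, which includes the case $N(\delta)=O(\log(1/\delta))$. Along $\delta=s_j/L$ we have $N=o(j)$, so $\sigma_j/\sigma_{j-N}\to1$.

Letting $L\uparrow K$, we find that the worst case error over $\mathcal F(C_0)$ and $\mathcal M$, divided by $\mathcal E(K\delta)$, has upper limit at least $1$. For $C_0\le1$ the same follows from Theorem 3.9(a). Hence no such method satisfies Theorem 3.5(iii) on the whole class with a number $L<K$.

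## 4. Concluding remarks

Under condition (1.4), an order optimal estimate of the form (1.6) can be guaranteed if and only if $C_0<\sqrt2$, and throughout this range the single derivative $F'(x_0)$ suffices. For known source sets, the worst case effect of the nonlinearity is to multiply the noise level by $K_*$ if $F$ is completely known, and by $K$ for frozen methods with logarithmically many evaluations. In this sense the simplification costs no accuracy precisely when $C_0\le1$.

Our estimates concern the method (1.7)–(1.10), which needs an upper bound for $C_0$. We make no new claim about (1.3) with a prescribed sequence $(\alpha_k)$. The last step uses the spectral decomposition of $A^*A$. By (3.2) it can be replaced by any linear regularization method, with the constants and qualification of that method.

For the a posteriori rule, the factor $2K$ is best possible when $C_0\le1$, in the sense of Theorem 3.9(a). For $1<C_0<\sqrt2$ we have shown only that the best such factor for frozen methods with logarithmically many evaluations lies between $\max\{K,2K_*\}$ and $2K$. Its exact value remains open.
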